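# A SHORT PROOF OF CHEN'S CONDITIONS FOR APPROXIMATE ZEROS OF QUADRATICALLY CONVERGENT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen gave two sufficient conditions for a point to be an approximate zero of an entire function $f$ with respect to a quadratically convergent iteration $z+M(f(z),f'(z))$, where $M$ is analytic on $\mathbb C\times(\mathbb C\setminus\{0\})$. Both are derived here from a single inequality: the ratio of the residual to a fixed scalar majorant, once less than 1, is bounded at the next step by its square. The resulting bound is explicit, exceeds both of Chen's bounds, and does not require the uniform hypothesis on $M$ made in his first theorem.

## 1. INTRODUCTION

Local quadratic convergence says how an iteration behaves in the end, but not whether a given starting point is already good enough. A point from which the fast convergence is present at the very first step is called an approximate zero. For Newton's method, Smale [9] showed that such points can be recognized from the Taylor coefficients of the function there.

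**Theorem (Smale).** *Let $f$ be entire, let $f'(z_0)\ne0$, and put*
$$\gamma_f(z)=\sup_{k>1}\left|\frac{f^{(k)}(z)}{k!\,f'(z)}\right|^{\frac1{k-1}}.$$
*If $\gamma_f(z_0)|f(z_0)/f'(z_0)|<\alpha_0\approx0.130707$, then the Newton iterates of $z_0$ satisfy $|z_{k+1}-z_k|\le(1/2)^{2^k-1}|z_1-z_0|$ for all $k\geq 0$.*

Curry [2] and Kim [6] obtained similar tests for methods of higher order. Chen [1] treated the quadratically convergent iterations $z+M(f(z),f'(z))$ with $M$ analytic. His main theorem assumes that a certain constant $K_M$ is finite, and his second theorem removes this assumption at the cost of a smaller bound. The proofs estimate the invariants of $f$ and $M$ afresh at each iterate and then control the resulting coupled recursions. Together they take eighteen lemmas. We are not aware of a later proof.

In this paper both theorems are obtained, with a larger bound, from one estimate for one step. The invariants of $f$ and $M$ are evaluated only at the starting point. We divide the residual by a scalar majorant and show that this quotient, once less than 1, is bounded at the next iterate by its square. Only Taylor series, geometric series and convexity are used.

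Several ingredients come from the theory of Newton's method. Comparison with a scalar majorant is due to Kantorovich [5]. Rational majorants such as ours are those of Wang and Han [11] and Wang [10]; see [7, §5] for an exposition. The argument closest to ours is that of Ferreira and Svaiter [3, Lemma 7] (see also [4]), who show that Newton's method preserves the region in which the residual lies below the majorant. The use of a function of the iterate that decreases with order two is already present in [9] and [1], and is developed in general by Proinov [8]. What we add is a majorant that absorbs the higher-order terms of $M$, and the observation that the quotient of residual by majorant directly supplies the numbers required in Chen's definition. No majorizing sequence has to be analyzed, and no result of these papers is used in the proofs.

## 2. NOTATIONS AND STATEMENTS OF THE RESULTS

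Throughout, $f$ is an entire function, $f'(z_0)\neq0$, and
$$I_f(z)=z+M(f(z),f'(z)).$$
We write $M^{(i,j)}=\partial^{i+j}M/\partial u^i\partial v^j$. As in [1], the function $M(u,v)$ is assumed to satisfy:

- (a) $M$ is analytic on $\mathbb C\times(\mathbb C\setminus\{0\})$;
- (b) $M(0,v)=0$ for all $v\ne 0$;
- (c) $M^{(1,0)}(0,v)=-1/v$ for all $v\neq 0$.

**Definition** ([1]). The point $z_0$ is an *approximate zero* of $f$ with respect to $M$ if the iterates $z_n=I_f^n(z_0)$ are all defined and there are positive numbers $a_k$, with $a_0<1$ and $a_{k+1}\le a_k^2$, such that
$$|f(z_{n+k})|\le a_k^{2^n-1}|f(z_k)|,\qquad n\ge0,\ k\ge0 .$$

Let
$$\tau_M(0,v)=\sup_{i+j\ge1}\left|\frac{M^{(i,j)}(0,v)}{i!\,j!}\right|^{\frac1{i+j}},\qquad K_M=\sup_{v\ne0}|v|\,\tau_M(0,v),$$
$$r_M(z)=|f'(z)|\,\tau_M(0,f'(z)),\qquad T_f(z)=(\gamma_f(z)+1)\,|f(z)|\,\tau_M(0,f'(z)).$$
By Cauchy's estimates, $\gamma_f(z_0)$ and $\tau_M(0,v)$ are finite. By (c), $\tau_M(0,v)\ge1/|v|$, so $1\le r_M(z_0)\le K_M\le\infty$. Our bound is the decreasing function
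$$t_0(r)=\frac12\left(1-\sqrt{\frac r{1+r}}\right),\qquad r\ge1 .$$

**Theorem 1.** *Let $M$ satisfy* (a), (b), *and* (c). *If*
$$T_f(z_0)<t_0(r_M(z_0)),$$
*then $z_0$ is an approximate zero of $f$ with respect to $M$. One may take $a_k=\theta^{2^k}$ for any $\theta\in(0,1)$ with $\theta\ge T_f(z_0)/t_0(r_M(z_0))$.*

Chen's bounds are defined implicitly. For $r\ge1$, let
$$\psi_1(x,r)=\frac{rx(1-x)^2}{[(1+r)(1-x)^2-r]^2\,[2(1-x)^2-1]},$$
$$\psi_2(x,r)=\frac{rx(1-x)^6}{[(1+r)(1-x)^2-r]^6\,[2(1-x)^2-1]}.$$
For $i=1,2$, let $t_i(r)$ be the solution of $\psi_i(x,r)=1$ in $[0,1-\sqrt{r/(1+r)}\,)$. In §4 we check that this solution exists and is unique, and that $t_2(r)<t_1(r)<t_0(r)$. This gives both of Chen's theorems with their original constants.

**Theorem 2** (Chen [1, Theorems 1 and 2]). *Let $M$ satisfy* (a), (b), *and* (c). *Then $z_0$ is an approximate zero of $f$ with respect to $M$ in each of the following cases:*

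- (i) $K_M<\infty$ *and* $T_f(z_0)<t_1(K_M)$;
- (ii) $T_f(z_0)<t_2(r_M(z_0))$.

## 3. PROOF OF THEOREM 1

The following constants are fixed throughout this section:
$$v_0=f'(z_0),\quad \gamma=\gamma_f(z_0),\quad g=\gamma+1,\quad \tau=\tau_M(0,v_0),\quad r=|v_0|\tau,$$
$$q=\sqrt{\frac r{1+r}},\qquad \rho=\frac{1-q}{g},\qquad b=\frac{1-q}{g(1+q)} .$$
For $0\le t<1/g$, let
$$\phi(t)=\sum_{n\ge2}g^{n-1}t^n=\frac{gt^2}{1-gt},\qquad H(t)=b-t+r\phi(t).$$
The value of $b$ is the one that gives $H$ a double zero: since $1+r=1/(1-q^2)$, we have $H(t)=(1+r)g(\rho-t)^2/(1-gt)$. As $H$ is strictly convex and $H'(0)=-1$, it follows that $0<H\le b$ and $-1\le H'<0$ on $[0,\rho)$.

The first lemma describes one Newton step for $H$.

**Lemma 3.1.** *For $0\le t<\rho$, put*
$$m=-H'(t)=1-r\phi'(t),\qquad d=\frac{H(t)}m,\qquad s=t+d,\qquad R=\frac{d^2}{(1-gt)^2(1-gs)} .$$
*Then $b\le s<\rho$, and*
$$\sum_{n\ge2}\frac{\phi^{(n)}(t)}{n!}\,d^n=gR,\qquad H(s)=rgR. \tag{3.1}$$

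*Proof.* The tangent to $H$ at $t$ vanishes at $s$, and by strict convexity it is negative at $\rho$. So $s<\rho$. Since $0<m\le1$, we have $d\ge H(t)\ge b-t$, so $s\ge b$. The series in (3.1) is geometric, because $\phi^{(n)}(t)/n!=g^{n-1}/(1-gt)^{n+1}$ for $n\ge2$, and its sum is $gR$. The formula for $H(s)$ is then the Taylor expansion of $H$ at $t$, in which $H(t)+H'(t)d=0$. $\square$

On the disk $D=\{z:|z-z_0|<\rho\}$, define
$$A(z)=\frac{(1+b)\,\tau\,|f(z)|}{H(|z-z_0|)} .$$

**Lemma 3.2.** *If $z\in D$ and $A(z)<1$, then $z^+=I_f(z)$ is defined and lies in $D$, and*
$$A(z^+)\le A(z)^2,\qquad |f(z^+)|\le A(z)\,|f(z)| .$$

*Proof.* Write $a=A(z)$, $t=|z-z_0|$, $u=f(z)$, $v=f'(z)$, and let $m,d,s,R$ be as in Lemma 3.1.

*The derivatives of $f$.* For $n\ge2$ we have $|f^{(n)}(z_0)|/n!\le|v_0|\gamma^{n-1}\le|v_0|(\gamma/g)g^{n-1}$. Differentiating the Taylor series of $f$ at $z_0$ term by term gives
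$$|v-v_0|\le|v_0|\,\phi'(t),\qquad |f^{(n)}(z)|\le|v_0|\,\frac\gamma g\,\phi^{(n)}(t)\quad(n\ge2). \tag{3.2}$$
In particular, $|v|\le|v_0|(1+\phi'(t))=|v_0|/(1-gt)^2$. Also $\tau|v-v_0|\le 1-m<1$. Hence $|v-v_0|<1/\tau\le|v_0|$, so $v\ne0$ and the step $w=M(u,v)$ is defined.

*The step.* By (a), (b), and (c), we have $w=\sum_{i\ge1}c_i(v)u^i$, where $c_i(v)=M^{(i,0)}(0,v)/i!$ and $c_1(v)=-1/v$. The $j$th Taylor coefficient of $c_i$ at $v_0$ has modulus at most $\tau^{i+j}$, so
$$|c_i(v)|\le\tau^i\sum_{j\ge0}(1-m)^j=\frac{\tau^i}m .$$
Put $x=\tau|u|=aH(t)/(1+b)$. Then $x<b/(1+b)$, so $1/(1-x)<1+b$, and therefore $x\le x/(1-x)\le aH(t)=amd\le ad$. Summing over $i\ge1$ and over $i\ge2$, respectively, we obtain
$$|w|\le\frac x{m(1-x)}\le ad,\qquad \left|w+\frac uv\right|\le\frac{x^2}{m(1-x)}\le a^2d^2. \tag{3.3}$$

*The new residual.* Taylor's formula at $z$ reads
$$f(z^+)=v\left(w+\frac uv\right)+\sum_{n\ge2}\frac{f^{(n)}(z)}{n!}\,w^n .$$
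Since $|w|^n\le a^2d^n$ for $n\ge2$, formulas (3.1)–(3.3) give
$$\tau|f(z^+)|\le a^2r\left[\frac{d^2}{(1-gt)^2}+\gamma R\right]=a^2rR\,(1-gs+\gamma)=a^2(1-s)H(s),$$
where the last equality uses $1+\gamma=g$. As $s\ge b$, we have $(1+b)(1-s)\le1$. Thus
$$(1+b)\,\tau\,|f(z^+)|\le a^2H(s). \tag{3.4}$$

Now $|z^+-z_0|\le t+ad\le s<\rho$, so $z^+\in D$. Recall that $H$ is decreasing on $[0,\rho)$. Inserting $H(s)\le H(|z^+-z_0|)$ in (3.4) gives $A(z^+)\le a^2$. Inserting $H(s)\le H(t)$ gives $|f(z^+)|\le a|f(z)|$. $\square$

*Proof of Theorem 1.* Since $H(0)=b$ and $g\ge1$,
$$A(z_0)=\frac{1+b}{gb}\,T_f(z_0)\le\frac{1+gb}{gb}\,T_f(z_0)=\frac{2\,T_f(z_0)}{1-q}=\frac{T_f(z_0)}{t_0(r)}\le\theta<1 .$$
Let $a_k=\theta^{2^k}$. By Lemma 3.2 and induction, every $z_k$ is defined and lies in $D$, with $A(z_k)\le a_k$ and $|f(z_{k+1})|\le a_k|f(z_k)|$. Hence
$$|f(z_{n+k})|\le a_ka_{k+1}\cdots a_{k+n-1}|f(z_k)|=a_k^{2^n-1}|f(z_k)| .\qquad\square$$

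*Remark.* By (3.3), $|z_{k+1}-z_k|\le a_k\rho$. So the iterates converge, and their limit is a zero of $f$ within distance $\rho$ of $z_0$.

## 4. PROOF OF THEOREM 2

It remains only to compare the bounds. Fix $r\ge1$, and let
$$q=\sqrt{\frac r{1+r}},\qquad P(x)=(1+r)(1-x)-\frac r{1-x},\qquad Q(x)=2(1-x)^2-1 .$$
Then $\psi_1=rx/(P^2Q)$ and $\psi_2=rx/(P^6Q)$. On $[0,1-q)$ the function $P$ decreases from 1 to 0, and $Q$ is positive and decreasing because $q^2\ge1/2$. So $\psi_1$ and $\psi_2$ increase strictly from $0$ to $\infty$ on this interval, and $t_1(r)$ and $t_2(r)$ are well defined.

**Lemma 4.1.** *For all $r\ge1$, we have $t_2(r)<t_1(r)<t_0(r)$.*

*Proof.* The first inequality holds because $\psi_2>\psi_1$ on $(0,1-q)$. For the second, take $x=t_0(r)=(1-q)/2$. Since $r=q^2/(1-q^2)$,
$$rx=\frac{q^2}{2(1+q)},\qquad P(x)=\frac{1+3q}{2(1+q)^2},\qquad Q(x)=\frac{q^2+2q-1}2 .$$
Therefore
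$$\psi_1(t_0(r),r)=\frac{2q^2}{q^2+2q-1}\cdot\frac{2(1+q)^3}{(1+3q)^2}.$$
The numerators exceed the denominators by $(1-q)^2$ and $(1-q)^2(1+2q)$, respectively. So $\psi_1(t_0(r),r)>1$, that is, $t_1(r)<t_0(r)$. $\square$

*Proof of Theorem 2.* Let $r=r_M(z_0)$. In case (i), since $r\le K_M$ and $t_0$ is decreasing,
$$T_f(z_0)<t_1(K_M)<t_0(K_M)\le t_0(r).$$
In case (ii), $T_f(z_0)<t_2(r)<t_0(r)$. In both cases Theorem 1 applies. $\square$

## 5. NUMERICAL COMPARISON AND DISCUSSION

The table compares the bounds on $T_f(z_0)$ for the three iterations considered in [1]. The third column is taken from the values reported there. In the last row $K_M=\infty$, so only the second of Chen's theorems applies.

| $M(u,v)$ | $r=r_M(z_0)$ | Bound in [1] | $t_0(r)$ |
|---|---|---|---|
| $-u/v$ | $1$ | $t_1(r)\approx0.1423$ | $0.1464$ |
| $-u/v+u^2/v^2$ | $4^{1/5}$ | $t_1(r)\approx0.1206$ | $0.1229$ |
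| $-u/v+u^2$, with $\lvert f'(z_0)\rvert=2$ | $2$ | $t_2(r)\approx0.0548$ | $0.0918$ |

The argument of §3 shows that $z_0$ is an approximate zero whenever $A(z_0)<1$. This condition reads
$$(\gamma+1+B)\,\tau\,|f(z_0)|<B,\qquad B=gb=\left(\sqrt{1+r}-\sqrt r\right)^2 .$$
For Newton's method, $\tau=1/|f'(z_0)|$ and $B=3-2\sqrt2$. Replacing $f(z)$ by $f(\lambda z)$ and $z_0$ by $z_0/\lambda$, with $\lambda>0$, leaves the Newton residuals unchanged, multiplies $\gamma$ by $\lambda$, and divides $\tau$ by $\lambda$. Taking $\lambda$ large, we see that $\gamma_f(z_0)|f(z_0)/f'(z_0)|<3-2\sqrt2$ suffices for Newton's method. This is the constant of Wang and Han [11].

We have not optimized the value of $a_0$, which the statements of Chen's theorems leave unspecified. The value produced inside his proof can be smaller than ours. For Newton's method it is at most $1/2$ when $T_f(z_0)\le0.115$, whereas Theorem 1 gives $a_0=1/2$ when $T_f(z_0)\le t_0(1)/2\approx0.073$.
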